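\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Dilations of semi-FTvN systems:\\ hyperbolic cubics dilate, quartics need not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every subspace of a Fan-Theobald-von Neumann (FTvN) system is a semi-FTvN system, and every complete hyperbolic polynomial induces a semi-FTvN system. We determine the degrees in which the second construction is always a case of the first. If the eigenvalue map takes values in a polyhedral cone with at most two walls, meeting at a non-obtuse angle, then the Ky Fan inequalities for that cone are necessary and sufficient for an extension to an FTvN system with that cone as its range. The extension is allowed to be infinite dimensional. In particular, a single FTvN system contains all complete hyperbolic cubics. On the other hand, for every $n\geq 4$ there is a nonempty open set of complete hyperbolic polynomials of degree $n$ in $n+9$ variables whose systems embed in no FTvN system, of finite or infinite dimension. We also answer a question of Gowda and Sossa on sublinearity.
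\end{abstract}

\section{Introduction}

The purpose of this paper is to decide whether the eigenvalue theory of hyperbolic polynomials is contained in the theory of FTvN systems.

Let $\V$ and $\W$ be real inner product spaces and let $\lambda:\V\to\W$ be a map. Following Gowda and Sossa \cite{GS}, we call $(\V,\W,\lambda)$ a {\it semi-FTvN system} if
\begin{equation}\label{semi}
\|\lambda(x)\|=\|x\|\quad\mbox{and}\quad \ip{x}{y}\leq\ip{\lambda(x)}{\lambda(y)}\qquad(x,y\in\V).
\end{equation}
It is an {\it FTvN system} \cite{G,GJ} if, in addition,
\begin{equation}\label{attain}
\mbox{for all }c\in\V,\ q\in\lambda(\V),\mbox{ there is }x\in\V\mbox{ with }\lambda(x)=q\mbox{ and }\ip{c}{x}=\ip{\lambda(c)}{q}.
\end{equation}
Euclidean Jordan algebras, rectangular matrices with their singular values, and normal decomposition systems all give FTvN systems. Condition (\ref{attain}) is what allows optimization problems over spectral sets to be moved from $\V$ to $\W$.

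Two sources of semi-FTvN systems are described in \cite{GS}. One is the restriction of an FTvN system to a linear subspace. The other is a homogeneous polynomial $p$ of degree $n$ on a finite dimensional space $\V$ which is {\it hyperbolic} relative to $e\in\V$, meaning that $p(e)\neq0$ and $t\mapsto p(te-x)$ has only real roots for each $x$. Let $\lambda(x)\in\R^n$ list these roots in decreasing order. If $p$ is {\it complete}, that is, $\lambda(x)=0$ only for $x=0$, then $\|\lambda(x)\|$ is an inner product norm on $\V$ and (\ref{semi}) holds \cite{BGLS,GS}. We call $(\V,\R^n,\lambda)$ a {\it hyperbolic system of degree $n$}.

Does every hyperbolic system come from the first source? We call an FTvN system containing a given system a {\it dilation} of it. Both $\V$ and $\W$ may be enlarged, and no dimension restriction or algebraic structure is imposed (Definition \ref{dilation}). Every inequality valid in all FTvN systems is inherited by a system that has a dilation. Our main result is the following.

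\begin{theorem}\label{main}
\begin{itemize}
\item[$(i)$] Every hyperbolic system of degree $n\leq3$ has a dilation of the form $(\Hh,\R^n,\Lambda)$, where $\Hh$ is a (possibly nonseparable) Hilbert space. For $n=3$, one dilation serves all such systems.
\item[$(ii)$] For every $n\geq4$, the space of forms of degree $n$ in $n+9$ variables contains a nonempty open set of complete hyperbolic polynomials whose systems have no dilation.
\end{itemize}
\end{theorem}

Item $(i)$ comes from a result about general semi-FTvN systems. Every FTvN system satisfies the {\it sublinearity relation}
\begin{equation}\label{sub}
\ip{\lambda(c)}{\lambda(x+y)}\leq\ip{\lambda(c)}{\lambda(x)}+\ip{\lambda(c)}{\lambda(y)},
\end{equation}
and so does every hyperbolic system. Whether (\ref{sub}) holds in all semi-FTvN systems was left open in \cite[Section 5]{GS}. We show the following.
\begin{itemize}
\item {\it A semi-FTvN system need not satisfy (\ref{sub}).}
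\item {\it For a chamber $C$ with at most two walls, sublinearity relative to $C$ characterizes the subspaces of FTvN systems with range $C$.}
\item {\it For the cone of decreasing vectors in $\R^4$, which has three walls, sublinearity does not guarantee any dilation.}
\end{itemize}

The dilation problem is a weak form of the problem of determinantal representation. If a power of $p$ is the determinant of a symmetric linear pencil that equals the identity at $e$, then a space of symmetric matrices is a dilation. This covers all polynomials in three variables, by the solution of the Lax conjecture \cite{HV,LPR}. Br\"and\'en \cite{B} found a quartic no power of which has such a representation, and Amini and Br\"and\'en \cite{AB} developed his obstruction further. These arguments use dimension identities for subspaces, which are not among the FTvN axioms. Saunderson \cite{S} found a cubic with no such power. By Theorem \ref{main}$(i)$, the absence of determinantal representations therefore does not prevent a dilation. Theorem \ref{main}$(ii)$ excludes matrices, Euclidean Jordan algebras, normal decomposition systems, and all infinite dimensional FTvN systems at once.

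The generalized Lax conjecture is a different question, as it concerns only the cone $\{x:\lambda(x)\geq0\}$. Recent preprints give a counterexample to it \cite{O} and treat cubics in five variables \cite{N} and strictly hyperbolic polynomials \cite{KN}. We do not use these results.

The paper is arranged as follows. Section 2 contains definitions, two examples, and a limit principle. In Section 3 we construct dilations by adding one dimension at a time. In Section 4 we attach a hyperbolic quartic to each positive biquadratic form and show that a dilation forces an inequality on that form. In Section 5 we construct a form that violates it.

\section{Subsystems and sublinearity}

We use three facts from \cite[Section 3]{GS}. In a semi-FTvN system, $\lambda$ is positively homogeneous, it is $1$-Lipschitz, and its extension to the completions gives a semi-FTvN system.

\begin{definition}\label{dilation}
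A semi-FTvN system $(\V,\W,\lambda)$ is a subsystem of a semi-FTvN system $(\Hh,\W',\Lambda)$ if there are linear isometries $\iota:\V\to\Hh$ and $J:\W\to\W'$ with $\Lambda\circ\iota=J\circ\lambda$. If the larger system is an FTvN system, we call it a dilation. We usually regard $\iota$ and $J$ as inclusions.
\end{definition}

\begin{definition}
Let $\W$ be finite dimensional. A chamber with $r$ walls is a cone
$$C=\{q\in\W:\ip{\alpha_i}{q}\geq0,\ i=1,\ldots,r\},$$
where the $\alpha_i$ are linearly independent and $\ip{\alpha_i}{\alpha_j}\leq0$ for $i\neq j$. A semi-FTvN system $(\V,\W,\lambda)$ is $C$-sublinear if $\lambda(\V)\subseteq C$ and the Ky Fan inequalities
$$\ip{q}{\lambda(x+y)}\leq\ip{q}{\lambda(x)}+\ip{q}{\lambda(y)}\qquad(q\in C,\ x,y\in\V)$$
hold.
\end{definition}

When $\lambda(\V)$ generates $C$ as a convex cone, $C$-sublinearity is the same as (\ref{sub}). The cone $\R^n_\downarrow$ of decreasing vectors is a chamber with $n-1$ walls, and every hyperbolic system of degree $n$ is $\R^n_\downarrow$-sublinear \cite[Section 3]{BGLS}.

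In an FTvN system $(\Hh,\W',\Lambda)$, for $q\in\Lambda(\Hh)$, we have
\begin{equation}\label{support}
\ip{q}{\Lambda(x)}=\max\{\ip{u}{x}:\Lambda(u)=q\},
\end{equation}
which is a sublinear function of $x$. Hence (\ref{sub}) is necessary for the existence of a dilation.

\begin{example}
On $\R^2$, let $\lambda(x)=(\max\{x_1,x_2\},\,|\min\{x_1,x_2\}|)$. This is the decreasing rearrangement followed by $(a,b)\mapsto(a,|b|)$, so it satisfies (\ref{semi}). Up to coordinates, it is the composition considered in \cite[Section 4]{GS}. For $c=(0,-1)$, $x=(1,0)$, and $y=(0,1)$, the left side of (\ref{sub}) is $1$ and the right side is $0$. Thus (\ref{sub}) can fail in a semi-FTvN system.
\end{example}

The next example answers the completion problem of \cite[Section 4]{GJ}, also mentioned in \cite{GS}. It explains why we use a transfinite iteration in Section 3.

\begin{example}\label{completion}
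On the space of finitely supported sequences in $\ell_2$, let $\lambda(x)=(\|x^+\|,\|x^-\|)\in\R^2$. Then (\ref{semi}) holds. Any $c$ can be written as $\|c^+\|u-\|c^-\|v$, with $u,v$ nonnegative unit vectors of disjoint finite supports. Taking $x=q_1u-q_2v$ gives (\ref{attain}). In the completion $\ell_2$, however, (\ref{attain}) fails when all entries of $c$ are positive and $q=(0,1)$. So the completion of an FTvN system need not be an FTvN system.
\end{example}

\begin{proposition}\label{closed}
Let $p,p_1,p_2,\ldots$ be complete hyperbolic polynomials of degree $n$ on $\V$ relative to $e$, with $p_j\to p$. If the system of each $p_j$ has a dilation, then so does the system of $p$.
\end{proposition}

\begin{proof}
Let $(\Hh_j,\W_j,\Lambda_j)$ be the dilations, with isometries $\iota_j$ and $J_j$, and fix a free ultrafilter on $\mathbb{N}$. Let $\Hh$ be the space of bounded sequences $(x_j)$, $x_j\in\Hh_j$, with the ultralimit of the inner products, modulo null vectors. Define $\W'$ from the $\W_j$ in the same way. Since each $\Lambda_j$ is norm-preserving and $1$-Lipschitz, $\Lambda((x_j)):=(\Lambda_j(x_j))$ is well defined. Conditions (\ref{semi}) and (\ref{attain}) pass to the limit term by term.

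The eigenvalue maps of the $p_j$ converge pointwise to that of $p$, and hence so do the induced norms. Therefore $x\mapsto(\iota_jx)$ and $q\mapsto(J_jq)$ are isometries exhibiting the system of $p$ as a subsystem.
\end{proof}

\section{Dilations for chambers with at most two walls}

\begin{theorem}\label{two walls}
Let $C\subseteq\W$ be a chamber with at most two walls, and let $(\V,\W,\lambda)$ be a semi-FTvN system. The following are equivalent:
\begin{itemize}
\item[$(a)$] The system is $C$-sublinear.
\item[$(b)$] There are a Hilbert space $\Hh\supseteq\V$ and an FTvN system $(\Hh,\W,\Lambda)$ with $\Lambda|_\V=\lambda$ and $\Lambda(\Hh)=C$.
\end{itemize}
If $\V$ is finite dimensional, one may instead take $\Hh$ in $(b)$ to be an inner product space of at most countable algebraic dimension.
\end{theorem}

The main case is that of a planar sector. The lifting used below is modeled on the dilation of a contraction by means of its defect \cite{Ha}.

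\begin{lemma}\label{step}
Let $C\subseteq\R^2$ be generated by unit vectors $d_1,d_2$ with $\gamma:=\ip{d_1}{d_2}\in[0,1)$. Let $(\V,\R^2,\lambda)$ be $C$-sublinear, where $\V\neq\{0\}$ is a Hilbert space. Then $\lambda$ extends to a $C$-sublinear system $(\V\oplus\R,\R^2,\lambda')$ with the following property: for all $c\in\V$ and $q\in C$, there is $x\in\V\oplus\R$ with $\lambda'(x)=q$ and $\ip{c}{x}=\ip{\lambda(c)}{q}$.
\end{lemma}

\begin{proof}
For $i=1,2$, the function $h_i(x):=\ip{d_i}{\lambda(x)}$ is sublinear, and $0\leq h_i(x)\leq\|x\|$. Hence
$$B_i:=\{v\in\V:\ip{v}{x}\leq h_i(x)\mbox{ for all }x\in\V\}$$
is a closed convex subset of the unit ball containing $0$. By the Hahn-Banach theorem, $h_i(x)=\max_{v\in B_i}\ip{v}{x}$. Let $f$ be a unit vector spanning the new summand. Put $w(v):=\sqrt{1-\|v\|^2}$ and define two sets of unit vectors,
$$M_1:=\{v+w(v)f:v\in B_1\},\qquad M_2:=\{v-w(v)f:v\in B_2\}.$$
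We write $u_i\in M_i$ for the lift of $v_i\in B_i$.

\smallskip\noindent{\it Step 1: $\ip{u_1}{u_2}\leq\gamma$ for all $u_1\in M_1$ and $u_2\in M_2$.}
For $s,t\geq0$ and $x=sv_1+tv_2$,
$$\|x\|^2\leq sh_1(x)+th_2(x)\leq\|sd_1+td_2\|\,\|x\|.$$
Expanding $\|x\|^2\leq\|sd_1+td_2\|^2$ gives
$$2st\big(\ip{v_1}{v_2}-\gamma\big)\leq s^2w(v_1)^2+t^2w(v_2)^2.$$
Divide by $2st$ and take the infimum over $s,t>0$. We get $\ip{v_1}{v_2}-\gamma\leq w(v_1)w(v_2)$, which is the claim.

Call a pair $(x,q)$ {\it admissible} if $\|x\|=\|q\|$ and
\begin{equation}\label{admissible}
x=su_1+tu_2,\quad q=sd_1+td_2\qquad\mbox{for some }u_i\in M_i\mbox{ and }s,t\geq0.
\end{equation}
By Step 1, two admissible pairs satisfy $\ip{x}{x'}\leq\ip{q}{q'}$, and so $\|q-q'\|\leq\|x-x'\|$. Thus the admissible pairs form the graph of a map $\lambda'$ that satisfies (\ref{semi}) on its domain.

\smallskip\noindent{\it Step 2: $\lambda'$ extends $\lambda$.}
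Let $0\neq c\in\V$ and $\lambda(c)=g_1d_1+g_2d_2$. Take {\it any} $v_i\in B_i$ with $\ip{v_i}{c}=h_i(c)$. Then $\ip{g_1u_1+g_2u_2}{c}=\|c\|^2$, while $\|g_1u_1+g_2u_2\|\leq\|c\|$ by Step 1. Hence $c=g_1u_1+g_2u_2$, and $(c,\lambda(c))$ is admissible.

The equations $\ip{u_i}{c}=h_i(c)$ now read $g_j(\ip{u_1}{u_2}-\gamma)=0$ for $j=1,2$. So $\ip{u_1}{u_2}=\gamma$, and every pair (\ref{admissible}) formed with these $u_1,u_2$ is admissible. For such a pair, $\ip{c}{x}=\ip{\lambda(c)}{q}$. This proves the last assertion of the lemma for $c\neq0$. It also shows that $\lambda'$ maps onto $C$, which settles $c=0$.

\smallskip\noindent{\it Step 3: $\lambda'$ is defined everywhere.}
Let $x=y+\tau f$ with $y\in\V$ and $\tau>0$. The continuous concave function $v\mapsto\ip{y}{v}+\tau w(v)$ attains its maximum on the weakly compact set $B_1$, say at $v_1$. We have $w(v_1)>0$. Otherwise, passing to $(1-\varepsilon)v_1\in B_1$ would increase the value by $\tau\sqrt{2\varepsilon-\varepsilon^2}-\varepsilon\ip{y}{v_1}$, which is positive for small $\varepsilon>0$.

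Put $\sigma:=\tau/w(v_1)$ and $c:=y-\sigma v_1$. The first-order optimality condition says that $\ip{c}{v-v_1}\leq0$ on $B_1$, that is, $\ip{v_1}{c}=h_1(c)$. Moreover, $x=c+\sigma u_1$. If $c=0$, the pair $(x,\sigma d_1)$ is admissible. If $c\neq0$, Step 2 applied with this $v_1$ gives $x=(g_1+\sigma)u_1+g_2u_2$ with $\ip{u_1}{u_2}=\gamma$. In both cases $x$ is in the domain of $\lambda'$. For $\tau<0$ we use $B_2$ in the same way.

\smallskip\noindent{\it Step 4: $\lambda'$ is $C$-sublinear.}
It suffices to show, for $\{i,j\}=\{1,2\}$, that
$$\ip{d_i}{\lambda'(x)}=\max\{\ip{u}{x}:u\in M_i\cup\gamma M_j\}.$$
Let $(x,q)$ be admissible, as in (\ref{admissible}). For $u\in M_i$ we have $\ip{u}{x}\leq\ip{d_i}{q}$. For $u\in M_j$ we have $\gamma\ip{u}{x}\leq\gamma\ip{d_j}{q}\leq\ip{d_i}{q}$, since $d_i-\gamma d_j$ has nonnegative inner products with $d_1$ and $d_2$. If $s,t>0$, then $\|x\|=\|q\|$ forces $\ip{u_1}{u_2}=\gamma$, and the bound is attained at $u_i$. If $t=0$, it is attained at $u_1$ for $i=1$ and at $\gamma u_1$ for $i=2$. The case $s=0$ is symmetric.
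\end{proof}

\begin{proof}[Proof of Theorem \ref{two walls}]
The implication $(b)\Rightarrow(a)$ follows from (\ref{support}). Assume $(a)$.

We first split off the subspace $\Z:=C\cap-C$. For $q\in\Z$, both $\pm\ip{q}{\lambda(\cdot)}$ are sublinear, so the $\Z$-component $A$ of $\lambda$ is linear. The map $\lambda_0:=\lambda-A$ takes values in $C_0:=C\cap\Z^\perp$. It satisfies (\ref{semi}) relative to the positive semidefinite form $\ip{x}{y}-\ip{Ax}{Ay}$, and hence is $1$-Lipschitz for the associated seminorm. After dividing out the null vectors and completing, we obtain a $C_0$-sublinear system $(\V_0,\Z^\perp,\lambda_0)$ on a Hilbert space. The given system is a subsystem of the product of this one with the FTvN system $(\Z,\Z,\mathrm{id})$. So we may assume that $\Z=\{0\}$ and that $\V$ is complete.

If $C$ has no walls, then $\V=\W=\{0\}$. If it has one wall, then $\lambda(x)=\|x\|d$ for a unit vector $d$, and the same formula on $\V\oplus\R$ gives the dilation. If it has two walls, it is a sector as in Lemma \ref{step}. In that case we may assume $\V\neq\{0\}$, since the zero space lies in the system $x\mapsto|x|d_1$ on $\R$.

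Define increasing $C$-sublinear systems on Hilbert spaces $\Hh_\alpha$, indexed by the countable ordinals. Start with $\Hh_0=\V$, apply Lemma \ref{step} at successor ordinals, and complete the union at limit ordinals. Sublinearity survives completion by continuity. Let $\Hh$ be the union of all the $\Hh_\alpha$, and let $\Lambda$ be the common extension of the maps. Every sequence in $\Hh$ lies in some $\Hh_\alpha$, so $\Hh$ is complete. Condition (\ref{semi}) holds. For $c\in\Hh_\alpha$ and any $q\in C$, the vector required in (\ref{attain}) exists in $\Hh_{\alpha+1}$. This proves $(b)$. For the last assertion, use the union of $\Hh_0,\Hh_1,\Hh_2,\ldots$ instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(i)$]
The first statement is Theorem \ref{two walls} with $C=\R^n_\downarrow$.

For the second, write a cubic system as $\R e\oplus\V_0$, where $\V_0=e^\perp$ consists of the elements whose eigenvalues sum to zero. For $x\in\V_0$ the eigenvalues are the roots of
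$$t^3-\tfrac12\|x\|^2t-\varphi(x),$$
where $\varphi$ is a cubic form. These roots are real exactly when $\sqrt{54}\,|\varphi(x)|\leq\|x\|^3$.

Choose one pair $(\V_0,\varphi)$ from each isomorphism class. Take the algebraic orthogonal sum of the spaces, with the sum of the cubic forms. The displayed condition on $\varphi$ persists, because $\sum\|x_j\|^3\leq(\sum\|x_j\|^2)^{3/2}$. After adjoining $e$, each finite subsum is a hyperbolic system. Hence the whole sum is an $\R^3_\downarrow$-sublinear semi-FTvN system containing every cubic system, and Theorem \ref{two walls} applies to it.
\end{proof}

\section{A necessary condition for quartics}

\subsection{Ky Fan families}

In a hyperbolic system of degree $n$, let $S_k(x):=\lambda_1(x)+\cdots+\lambda_k(x)$ and $K:=\{x:\lambda(x)\geq0\}$. Each $S_k$ is sublinear, and $S_n(x)=\ip{e}{x}$. We call $c$ {\it regular} if its eigenvalues are distinct. At such a point, $S_k$ is differentiable. Let $\one_k\in\R^n$ consist of $k$ ones followed by zeros.

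\begin{definition}
A Ky Fan family for a hyperbolic system $(\V,\R^n,\lambda)$ consists of an inner product space $\Hh\supseteq\V$ and vectors $b_k(c)\in\Hh$, for $1\leq k<n$ and regular $c\in\V$, such that
\begin{itemize}
\item[(F1)] $\ip{b_k(c)}{b_l(c')}\leq\min\{k,l\}$, with equality when $c=c'$;
\item[(F2)] $\ip{b_k(c)}{x}=S_k'(c)x$ for all $x\in\V$.
\end{itemize}
\end{definition}

For a space of symmetric matrices, one can take $b_k(c)$ to be the projection onto the span of the top $k$ eigenvectors of $c$. In general, (F2) and the inequality $S_k'(c)x\leq S_k(x)$ give
\begin{equation}\label{positive}
\ip{b_k(c)}{e}=k\quad\mbox{and}\quad 0\leq\ip{b_k(c)}{x}\leq\ip{e}{x}\quad(x\in K).
\end{equation}

\begin{proposition}\label{family}
If a hyperbolic system has a dilation and $\one_1,\ldots,\one_{n-1}\in\lambda(\V)$, then it has a Ky Fan family.
\end{proposition}

\begin{proof}
Use (\ref{attain}) in the dilation to choose $b_k(c)$ with $\Lambda(b_k(c))=\one_k$ and $\ip{b_k(c)}{c}=S_k(c)$. By (\ref{semi}), the inequality in (F1) holds, and $\ip{b_k(c)}{x}\leq S_k(x)$ on $\V$. The latter is an equality at $x=c$, so (F2) follows.

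For the equality in (F1), put
$$g_k:=\lambda_k(c)-\lambda_{k+1}(c)>0,\qquad \bar c:=c-\lambda_n(c)e,\qquad b:=\sum_{k<n}g_kb_k(c).$$
Then $\lambda(\bar c)=\sum g_k\one_k$ and $\ip{b}{\bar c}=\|\bar c\|^2$. Hence
$$\|\bar c\|^2\leq\|b\|^2=\sum_{k,l}g_kg_l\ip{b_k(c)}{b_l(c)}\leq\sum_{k,l}g_kg_l\min\{k,l\}=\|\bar c\|^2,$$
and equality holds term by term.
\end{proof}

\subsection{Quartics induced by biquadratic forms}

Let $\Y$ be a finite dimensional real vector space. A {\it biquadratic form} on $\R^3\times\Y$ is a function $\Phi(\xi,y)=\xi^TQ(y)\xi$, where $Q$ is a homogeneous quadratic map from $\Y$ to the space $\mathcal{S}^3$ of real symmetric $3\times3$ matrices. We call $\Phi$ {\it positive} if $\Phi(\xi,y)>0$ whenever $\xi\neq0$ and $y\neq0$. We write $\Phi(\xi;y,y')$ for the polarization in the second variable. For $\Phi\geq0$, we write $|y|_\xi:=\sqrt{\Phi(\xi,y)}$, which is a seminorm in $y$.

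For positive $\Phi$, define on $\V:=\R\times\mathcal{S}^3\times\Y$ the quartic
$$p_\Phi(z,X,y):=z\det X-\tfrac12\tr\big(Q(y)\adj X\big),\qquad e:=(1,I,0).$$
(Nonnegative forms that are not sums of squares have been used before to produce exotic hyperbolic polynomials; see \cite{S}, and \cite{O} for a related Schur complement construction.)

Suppose $X=\sum x_i\eta_i\eta_i^T$ for an orthonormal basis $\eta_1,\eta_2,\eta_3$, and let $\rho_i:=|y|_{\eta_i}/\sqrt2$. Then
$$p_\Phi\big(te-(z,X,y)\big)=(t-z)\prod_i(t-x_i)-\sum_i\rho_i^2\prod_{j\neq i}(t-x_j).$$
This is the characteristic polynomial of the symmetric matrix
\begin{equation}\label{arrow}
\begin{pmatrix}z&\rho_1&\rho_2&\rho_3\\ \rho_1&x_1&0&0\\ \rho_2&0&x_2&0\\ \rho_3&0&0&x_3\end{pmatrix}.
\end{equation}
So $p_\Phi$ is hyperbolic and complete, with $\|(z,X,y)\|^2=z^2+\tr X^2+\tr Q(y)$. We regard $\Y$ as a subspace of $\V$. Then $\|y\|^2=\sum_i\Phi(\eta_i,y)$ for every orthonormal basis $(\eta_i)$.

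The next lemma shows that a Ky Fan family splits $y$ into three orthogonal pieces. The first and the last of these depend, in a controlled way, only on $y$ and the corresponding basis vector.

\begin{lemma}\label{split}
Let $\Phi$ be positive, and suppose the system of $p_\Phi$ has a Ky Fan family. Let finitely many tuples $\theta=(\eta_1,\eta_2,\eta_3;y)$ be given, each consisting of an ordered orthonormal basis of $\R^3$ and a vector in $\Y$. Then there are vectors $a_1(\theta),a_2(\theta),a_3(\theta)$ in an inner product space containing $\Y$ with the following properties.
\begin{itemize}
\item[$(a)$] $\ip{a_k(\theta)}{v}=\Phi(\eta_k;y,v)$ for all $v\in\Y$.
\item[$(b)$] The three vectors $a_k(\theta)$ are orthogonal, their sum is $y$, and $\|a_k(\theta)\|=|y|_{\eta_k}$.
\item[$(c)$] If $k\in\{1,3\}$ and two tuples $\theta,\theta'$ have the same $k$th basis vector $\eta$, then
$$\|a_k(\theta)-a_k(\theta')\|\leq|y-y'|_\eta.$$
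\end{itemize}
\end{lemma}

\begin{proof}
Let $(t_0,t_1,t_2,t_3):=(0,N,N^3,N^4)$. All limits are taken as $N\to\infty$. For a tuple $\theta$, put
$$f_0:=(1,0,0),\quad f_i:=(0,\eta_i\eta_i^T,0),\quad E_k:=f_0+\cdots+f_{k-1},\quad c:=y-\sum_{i=1}^3t_if_i.$$
The matrix (\ref{arrow}) of $c$ has eigenvalues $\mu_j=-t_j+O(1)$, $0\leq j\leq3$. So $c$ is regular for large $N$. We write $b_k:=b_k(c)$ and
$$a_k^N(\theta):=t_k(b_k-E_k)\qquad(k=1,2,3).$$
Objects associated with a second tuple $\theta'$ carry primes.

\smallskip\noindent{\it Step 1: Eigenvectors.}
Let $U=(U_{ij})_{0\leq i,j\leq3}$ be an orthogonal matrix whose $j$th column is an eigenvector for $\mu_j$, with $U_{jj}\geq0$. The eigenvector equations are
$$\mu_jU_{0j}=\sum_{i\geq1}\rho_iU_{ij},\qquad(\mu_j+t_i)U_{ij}=\rho_iU_{0j}\quad(i\geq1).$$
For $j\geq1$, the first gives $U_{0j}=O(1/t_j)$. The second then gives
\begin{equation}\label{small}
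U_{ij}=O\Big(\frac1{t_j\max\{t_i,t_j\}}\Big)\qquad(i,j\geq1,\ i\neq j),
\end{equation}
as well as $U_{i0}=O(1/t_i)$ for $i\geq1$. Hence $U\to I$, and the same equations yield
\begin{equation}\label{leading}
t_jU_{0j}\to-\rho_j,\qquad t_jU_{j0}\to\rho_j\qquad(j\geq1).
\end{equation}

\smallskip\noindent{\it Step 2: Inner products with $\V$.}
Moving $c$ in the direction $f_i$ changes only the $i$th diagonal entry of (\ref{arrow}). By (F2) and the formula for the derivative of a simple eigenvalue, $\ip{b_k}{f_i}=\sum_{j<k}U_{ij}^2$. For $1\leq k\leq l\leq3$, (\ref{small}) and (\ref{leading}) therefore give
\begin{equation}\label{tails}
\begin{split}
\ip{b_k}{e-E_l}&=\sum_{j<k}\sum_{i\geq l}U_{ij}^2=\frac{\rho_l^2+o(1)}{t_l^2},\\
\ip{E_k}{e-b_l}&=\sum_{i<k}\sum_{j\geq l}U_{ij}^2=\frac{\rho_l^2+o(1)}{t_l^2}.
\end{split}
\end{equation}

Next let $v\in\Y$, and let $\dot\rho_i$ be the right derivative at $s=0$ of $|y+sv|_{\eta_i}/\sqrt2$. It does not depend on $N$, and $2\rho_i\dot\rho_i=\Phi(\eta_i;y,v)$. The derivative of $\mu_j$ in the direction $v$ is $2\sum_{i\geq1}\dot\rho_iU_{0j}U_{ij}$, and these four derivatives sum to zero. Since $E_k\perp\Y$, (F2) gives
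\begin{equation}\label{with Y}
\ip{a_k^N(\theta)}{v}=-2t_k\sum_{j\geq k}\sum_{i\geq1}\dot\rho_iU_{0j}U_{ij}\longrightarrow\Phi(\eta_k;y,v).
\end{equation}

\smallskip\noindent{\it Step 3: Passage to the limit.}
For $k\leq l$ and any two tuples,
\begin{equation}\label{cross}
\ip{b_k-E_k}{b_l'-E_l'}\leq\ip{b_k}{e-E_l'}+\ip{E_k}{e-b_l'},
\end{equation}
with equality when $\theta=\theta'$. Indeed, the right side minus the left side is
$$\big(k-\ip{b_k}{b_l'}\big)+\big(k-\ip{E_k}{E_l'}\big).$$
Both terms are nonnegative, by (F1) and (\ref{semi}), and both vanish when $\theta=\theta'$.

By (\ref{tails}), $\ip{a_k^N(\theta)}{a_l^N(\theta)}$ thus tends to $\Phi(\eta_k,y)$ if $k=l$, and to $0$ otherwise. Consider the Gram matrix of all the vectors $a_k^N(\theta)$ together with a basis of $\Y$. It is bounded in $N$, so it converges along a subsequence. The limit is positive semidefinite. It is therefore the Gram matrix of the same basis of $\Y$ and some vectors $a_k(\theta)$ in a larger inner product space.

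Now $(a)$ follows from (\ref{with Y}). We have also obtained the orthogonality and the norms in $(b)$. Finally,
$$\Big\|y-\sum_ka_k(\theta)\Big\|^2=\|y\|^2-\sum_k\Phi(\eta_k,y)=0.$$

\smallskip\noindent{\it Step 4: Proof of $(c)$.}
Suppose $\eta_3=\eta_3'$, so that $E_3=E_3'$. For $k=1,2$ we have $E_3'-E_k\in K$. By (\ref{positive}) and (\ref{tails}), the right side of (\ref{cross}) with $l=3$ is at most
$$\ip{b_k}{e-E_3}+\ip{E_3'}{e-b_3'}=O(t_3^{-2}).$$
As $t_k/t_3\to0$, we get $\ip{a_k(\theta)}{a_3(\theta')}\leq0$.

Suppose instead that $\eta_1=\eta_1'$, so that $E_1=E_1'$ and $E_2=E_2'$. For $l=2,3$ we have $E_l'-E_2\in K$. The right side of (\ref{cross}) with $k=1$ is then at most
$$\ip{b_1}{e-E_2}+\ip{E_1'}{e-b_l'}=O(t_2^{-2}).$$
As $t_1t_l/t_2^2\leq1/N$, we get $\ip{a_1(\theta)}{a_l(\theta')}\leq0$.

In either case we may interchange $\theta$ and $\theta'$. Let $a$ and $a'$ be the two vectors compared in $(c)$. By $(b)$, we have shown that $\ip{y-a}{a'}\leq0$ and $\ip{y'-a'}{a}\leq0$, while $\ip{y-a}{a}=\ip{y'-a'}{a'}=0$. Hence, by $(a)$,
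$$\|a-a'\|^2\leq\ip{y-y'}{a-a'}=\Phi(\eta,y-y').$$
This completes the proof.
\end{proof}

A {\it hexagon} is a sequence of unit vectors $\xi_0,\ldots,\xi_5$ in $\R^3$ with $\xi_i\perp\xi_{i+1}$, indices being read modulo $6$. We put $\zeta_i:=\xi_i\times\xi_{i+1}$.

\begin{theorem}\label{hexagon}
Let $\Phi$ be positive, and suppose the system of $p_\Phi$ has a Ky Fan family. Given a hexagon and $y_0,\ldots,y_5\in\Y$, put
$$y_*:=y_0-y_1+y_2-y_3,\qquad\Delta:=\sum_{i=0}^3|y_i|_{\zeta_i}+\sum_{i=0}^4|y_i-y_{i-1}|_{\xi_i}.$$
Then
\begin{equation}\label{hex}
|\Phi(\xi_5;y_4,y_*)|\leq\Delta\,|y_4|_{\xi_5}+|y_5|_{\xi_0}\,|y_5-y_4|_{\xi_5}.
\end{equation}
\end{theorem}

\begin{proof}
Order the basis $\{\xi_i,\zeta_i,\xi_{i+1}\}$ so that the $\xi$ with even index comes first and the $\xi$ with odd index comes last. Pair it with $y_i$, and apply Lemma \ref{split} to these six tuples. Write the resulting orthogonal decomposition as $y_i=g_i+r_i+h_i$, where $g_i,r_i,h_i$ correspond to $\xi_i,\zeta_i,\xi_{i+1}$, respectively. Then $\|r_i\|=|y_i|_{\zeta_i}$.

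The vector $\xi_i$ occupies the same position, first or last, in the tuples $i-1$ and $i$. Thus $\|g_i-h_{i-1}\|\leq|y_i-y_{i-1}|_{\xi_i}$. The identity
$$y_*-h_5+g_4=\sum_{i=0}^3(-1)^ir_i+\sum_{i=0}^4(-1)^i(g_i-h_{i-1})$$
shows that $\|y_*-h_5+g_4\|\leq\Delta$. Since $g_4\perp h_4$ and $g_5\perp h_5$,
$$\Phi(\xi_5;y_4,y_*)=\ip{h_4}{y_*}=\ip{h_4}{y_*-h_5+g_4}+\ip{h_4-g_5}{h_5}.$$
The Cauchy-Schwarz inequality gives (\ref{hex}).
\end{proof}

\noindent{\bf Remarks.} If a positive $\Phi$ is a sum of squares of bilinear forms, then the system of $p_\Phi$ has a dilation. This follows from a standard use of Clifford algebras (compare \cite{NT}). Write $\frac12\Phi(\xi,y)=\|\sum_i\xi^{(i)}B_iy\|^2$, where $\xi^{(i)}$ are the coordinates of $\xi$ and $B_i:\Y\to\R^m$ are linear. Choose a linear map $\Gamma:\R^m\to\mathcal{S}^N$ with $\Gamma(v)^2=\|v\|^2I_N$. Form the symmetric matrix with diagonal blocks $zI_N$ and $X\otimes I_N$ and off-diagonal block $(\Gamma(B_1y),\Gamma(B_2y),\Gamma(B_3y))$. A Schur complement shows that its determinant is $p_\Phi^N$. A counterexample must therefore come from a form that is not a sum of squares.

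\section{Hyperbolic systems without dilations}

Fix the hexagon obtained by normalizing the vectors
$$(0,1,1),\quad(1,0,0),\quad(0,1,0),\quad(1,0,1),\quad(1,2,-1),\quad(3,-1,1).$$
Any three of $\xi_0,\ldots,\xi_4$ are linearly independent. In $\R^4$, with coordinates $s=(s_0,\ldots,s_3)$ and standard basis $e_0,\ldots,e_3$, put $y_i:=(-1)^ie_i$. Then $y_*=(1,1,1,1)$. The first step uses Hilbert's perturbation method \cite{Hi}.

\begin{lemma}\label{base}
There is a nonnegative biquadratic form $\Phi_1$ on $\R^3\times\R^4$ with $\Phi_1(\xi_5,y_*)>0$ and
$$\Phi_1(\zeta_i,y_i)=0\quad(0\leq i\leq3),\qquad\Phi_1(\xi_i,y_i-y_{i-1})=0\quad(1\leq i\leq3).$$
\end{lemma}

\begin{proof}
For $0\leq i\leq4$, let $\ell_i(\xi):=\ip{\xi_i}{\xi}$ and $\sigma_i:=s_i-s_{i-1}$, where $s_{-1}=s_4=0$. The five forms $\sigma_i$ sum to zero, and any four of them are independent. Consider
$$\Phi_0:=\sum_{i=0}^4\sigma_i^2\ell_i^2$$
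on the product of the unit spheres in $\R^3$ and $\R^4$. At each point, at least two of the $\sigma_i$ are nonzero and at most two of the $\ell_i$ vanish. So, up to signs and normalization, the zeros of $\Phi_0$ are the ten points
$$P_{ij}=(\xi_i\times\xi_j,\ e_i+\cdots+e_{j-1})\qquad(0\leq i<j\leq4).$$
At $P_{ij}$, the differentials of the five products $\sigma_k\ell_k$ are nonzero multiples of $d\ell_i$, $d\ell_j$, and the three $d\sigma_k$ with $k\neq i,j$. They are independent on the five dimensional tangent space. Hence, near each zero, $\Phi_0$ is at least a positive multiple of the squared distance to that zero.

Let $m(\xi):=\det(\xi,\zeta_0,\zeta_3)$ and
$$F:=\alpha\,s_0s_2\ell_1\ell_2+\beta\,s_1s_3\ell_2\ell_3+\gamma\,s_0s_3\ell_2m.$$
At each of the seven points with $j-i\leq2$, every term of $F$ has two vanishing factors:
$$\begin{array}{c|ccccccc}
&P_{01}&P_{12}&P_{23}&P_{34}&P_{02}&P_{13}&P_{24}\\ \hline
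s_0s_2\ell_1\ell_2&s_2,\ell_1&s_0,s_2&s_0,\ell_2&s_0,s_2&s_2,\ell_2&s_0,\ell_1&s_0,\ell_2\\
s_1s_3\ell_2\ell_3&s_1,s_3&s_3,\ell_2&s_1,s_3&s_1,\ell_3&s_3,\ell_2&s_3,\ell_3&s_1,\ell_2\\
s_0s_3\ell_2m&s_3,m&s_0,s_3&s_0,s_3&s_0,m&s_3,\ell_2&s_0,s_3&s_0,\ell_2
\end{array}$$
Thus $|F|$ is bounded by a constant multiple of $\Phi_0$ near these points.

At $P_{03}$ only the first of the three products is nonzero, and at $P_{14}$ only the second is. Choose $\alpha$ and $\beta$ so that $F>0$ at these two points. At $P_{04}$ the third product is nonzero. Indeed, $\xi_0\times\xi_4$ and $\zeta_0$ span $\xi_0^\perp$, which does not contain $\zeta_3$, so $m(\xi_0\times\xi_4)\neq0$. Choose $\gamma$ so that $F(P_{04})>0$.

For small $\varepsilon>0$, the form $\Phi_1:=\Phi_0+\varepsilon F$ is nonnegative on fixed neighborhoods of all the zeros of $\Phi_0$. By compactness it is positive outside these neighborhoods. Up to scaling,
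$$P_{i,i+1}=(\zeta_i,y_i),\qquad P_{i-1,i+1}=(\xi_i,y_i-y_{i-1}),\qquad P_{04}=(\xi_5,y_*).$$
The lemma follows.
\end{proof}

To supply $y_4$ and $y_5$, we use Calder\'on's theorem \cite{C}: {\it every nonnegative biquadratic form on $\R^2\times\R^d$ is a sum of squares of bilinear forms.}

\begin{lemma}\label{extend}
Let $\Phi$ be a positive biquadratic form on $\R^3\times\Y$. Let $\xi,\xi'$ be orthogonal unit vectors, let $u,u'\in\Y$, and let $\delta>0$. Then $\Phi$ extends to a positive biquadratic form on $\R^3\times(\Y\oplus\R\hat y)$, where $\hat y$ is a new vector, such that
$$\Phi(\xi,\hat y-u)=\Phi(\xi',\hat y-u')=\delta.$$
\end{lemma}

\begin{proof}
Write $\eta=\alpha\xi+\beta\xi'+\gamma\,(\xi\times\xi')$. By Calder\'on's theorem, there are linear maps $B,B':\Y\to\R^m$ with $\Phi(\alpha\xi+\beta\xi',y)=\|\alpha By+\beta B'y\|^2$. Define the biquadratic form
\begin{align*}
\Psi(\eta,y+s\hat y):={}&\|\alpha B(y+su)+\beta B'(y+su')\|^2+\delta s^2(\alpha^2+\beta^2)\\
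&+\Phi(\eta,y)-\Phi(\alpha\xi+\beta\xi',y).
\end{align*}
It agrees with $\Phi$ when $s=0$, and it is at least $\delta s^2\|\eta\|^2$ when $\gamma=0$. So, on the product of unit spheres, $\Psi$ is positive on the compact set $\{s\gamma=0\}$, and hence on an open neighborhood of it. Off that neighborhood, $s^2\gamma^2$ is bounded below by a positive constant. Thus $\Psi+Ms^2\gamma^2$ is positive for large $M$. It extends $\Phi$ and takes the two required values.
\end{proof}

\begin{theorem}\label{quartic}
There is a positive biquadratic form $\Phi$ on $\R^3\times\R^6$ such that the system of the complete hyperbolic quartic $p_\Phi$, in $13$ variables, has no Ky Fan family and no dilation.
\end{theorem}

\begin{proof}
Let $\kappa:=\Phi_1(\xi_5,y_*)>0$. For $\delta>0$, start with the positive form $\Phi_1+\delta\|\xi\|^2\|s\|^2$ on $\R^3\times\R^4$. Apply Lemma \ref{extend} with $(\xi,\xi',u,u')=(\xi_4,\xi_5,y_3,y_*)$, and call the new vector $y_4$. Apply it again with $(\xi_5,\xi_0,y_4,y_0)$, and call the new vector $y_5$. The resulting positive form $\Phi$ satisfies
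$$|y_4-y_3|_{\xi_4}=|y_4-y_*|_{\xi_5}=|y_5-y_4|_{\xi_5}=|y_0-y_5|_{\xi_0}=\sqrt\delta.$$
By Lemma \ref{base}, $\Delta=(6+3\sqrt2)\sqrt\delta$. Also
$$|y_*|_{\xi_5}^2=\kappa+4\delta,\qquad|y_0|_{\xi_0}^2=\Phi_1(\xi_0,y_0)+\delta.$$
As $\delta\to0$, the numbers $|y_4|_{\xi_5}$ and $|y_5|_{\xi_0}$ therefore stay bounded, and the right side of (\ref{hex}) tends to $0$. The left side tends to $\kappa$, because
$$|\Phi(\xi_5;y_4-y_*,y_*)|\leq\sqrt\delta\,|y_*|_{\xi_5}.$$
So (\ref{hex}) fails for small $\delta$. By Theorem \ref{hexagon}, there is no Ky Fan family. Taking $y=0$ in (\ref{arrow}) shows that $\lambda(\V)=\R^4_\downarrow$. By Proposition \ref{family}, there is no dilation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(ii)$]
Let $p_\Phi$ be the quartic just constructed, on the space $\V$. For $n\geq4$, put
$$p(c,x):=p_\Phi(c)\,x_1\cdots x_{n-4}\qquad\mbox{on }\V\times\R^{n-4}.$$
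This polynomial is complete and hyperbolic relative to $(e,1,\ldots,1)$. Its eigenvalue map has range $\R^n_\downarrow$, and $c\mapsto(c,0)$ is an isometry.

Suppose its system had a dilation. By Proposition \ref{family}, it would have a Ky Fan family. For each regular $c\in\V$, choose $x(c)$ with distinct entries smaller than $\lambda_4(c)$. Near $(c,x(c))$, the first four eigenvalues for $p$ are those for $p_\Phi$. So the vectors $b_k(c,x(c))$, $k\leq3$, would form a Ky Fan family for $p_\Phi$. This contradicts Theorem \ref{quartic}.

By Proposition \ref{closed}, no complete hyperbolic polynomial sufficiently close to $p$ (with the same direction) has a dilation. Recall that a hyperbolic polynomial is {\it strictly hyperbolic} if every vector not proportional to the direction has distinct eigenvalues. In degree at least two, such a polynomial is complete. By Nuij's theorem \cite{Nu}, the strictly hyperbolic polynomials form an open subset of the space of all forms of the given degree, and they are dense among the hyperbolic ones. Those close to $p$ give the required open set.
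\end{proof}

A complete hyperbolic polynomial is {\it isometric} in the sense of \cite{BGLS} exactly when its system is an FTvN system \cite[Theorem 5.2]{G}.

\begin{corollary}
Let $p$ be as in Theorem \ref{main}$(ii)$. Then no positive power of $p$ has the form $\tilde p\circ L$, where $\tilde p$ is complete, hyperbolic, and isometric, and $L$ is a linear map taking the direction of $p$ to that of $\tilde p$.
\end{corollary}

\begin{proof}
If $p^m=\tilde p\circ L$, then the eigenvalues of $Lx$ are those of $x$, each repeated $m$ times. Let $\iota:=L/\sqrt m$, and let $J$ repeat each coordinate $m$ times and divide by $\sqrt m$. These isometries make the system of $\tilde p$ a dilation of the system of $p$, a contradiction.
\end{proof}

\noindent{\bf Remarks.} By the solution of the Lax conjecture \cite{HV,LPR}, the span of any two elements of a hyperbolic system is a subsystem of a system of symmetric matrices. Hence Theorem \ref{quartic} shows more than the insufficiency of (\ref{sub}). Even for systems with range $\R^4_\downarrow$, no condition imposed separately on the two dimensional subsystems can characterize the existence of a dilation.

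\medskip

\noindent{\bf Concluding remarks.} We have shown that all hyperbolic systems of degree $n$ are subsystems of FTvN systems precisely when $n\leq3$. From degree four on, the semi-FTvN framework of \cite{GS} thus covers hyperbolic systems that no restriction of an FTvN system can reach. We have not characterized the subsystems of FTvN systems for chambers with three or more walls. We also do not know whether every cubic has a finite dimensional dilation, or what the least number of variables is for a quartic without a dilation.

\end{document}
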